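# Which memory architectures lose nothing in a simple POMDP: nested orders in the two-hypothesis testing problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite memory is often made easier to train by forbidding most of its transitions. We ask which sets of allowed transitions cost nothing in the two-hypothesis testing problem. With $N$ states and no constraint, the optimal probability $q_N$ of playing the worse arm is approached by a walk along a line of states. We show that a line is not needed, and we characterize all the directed graphs that approach $q_N$. Their states can be ordered, from a state playing one arm to a state playing the other, so that every proper interval receives an arc from an adjacent state. Every other graph loses at least half a state of memory, and this gap is sharp. Our main result concerns a small reset probability $r$. The optimal error of a lossless graph is $q_N+(\kappa+o(1))\,r^{1/(d+1)}$, where the integer $d$ is a nesting depth of the graph and $\kappa>0$ is given by an explicit minimization. The known square-root law holds exactly when the graph contains the line. Finally, some lossless graphs have no directed path longer than $8\log_2N$. In these graphs every linear policy has an error at least polynomial in $1/N$, while the optimal error is exponentially small.

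## 1 Introduction

An agent in a partially observable Markov decision process (POMDP) must remember something of its past in order to act well. A finite-state controller does so with a few memory states, whose transitions are chosen by the policy (Meuleau et al., 1999). The designer of such a controller decides how many states it has, and which transitions between them are allowed.

The first decision is well understood when there are two hypotheses. Hellman & Cover (1970) found the smallest asymptotic error for a given number of states, and Cover & Hellman (1970) treated the two-armed bandit. Their machine walks along a line and rarely leaves its ends. With a horizon of mean $1/r$, it should leave them with probability of order $\sqrt r$ (Wilson, 2014). Berg et al. (2024) survey later work, and Kutay et al. (2026) bound the loss caused by a limited number of bits in general POMDPs. All these bounds are stated in terms of the size of the memory.

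Geiger et al. (2021) study the second decision. They compare a random access memory (RAM), where every transition is allowed, with constrained memories. They remark that no general principle guides the choice of constraints, and that the best policies they find always arrange the states along a line. This suggests a question. Which graphs of allowed transitions are as good as the RAM, and must they contain a line?

The closest work we know comes from chemical kinetics. Owen & Horowitz (2023) bound the sensitivity of a steady state to a parameter. They attain their bound on a hypercube by a mechanism called nested hysteresis, which uses a hierarchy of time scales. Fancher & Horowitz (2026) find a twisted variant on three binding sites through an analysis of spanning trees. The idea that nested time scales can replace a long chain is due to these authors, and our policies use it. To our knowledge, a criterion valid for all graphs and the price of the hierarchy at a finite horizon have not been given.

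Here we obtain both. An architecture matches the RAM as $r\to0$ if and only if it has what we call a *nested order*. Its excess error is then asymptotic to $\kappa r^{1/(d+1)}$, where $d$ is the smallest depth of such an order (Theorem 3.3). With $N$ states, the possible exponents are exactly $1/2,1/3,\dots,1/N$. Every policy that attains the optimal rate uses at least $d$ separated time scales.

An architecture without a nested order loses at least half a state at every horizon (Theorem 4.2). We also determine how short the paths of a lossless architecture can be (Theorem 5.1). The answer is of order $N^{1/d}$ at fixed depth $d$, and of order $\log N$ when the depth is free.

## 2 Memory architectures and the two-hypothesis testing problem

### 2.1 General formulation

Fix $0<\mu<1$ and put
$$p=\frac{1+\mu}{2},\qquad \lambda=\frac{p}{1-p}>1 .$$
Two arms A and B give rewards $\pm1$. Under $H_A$, arm A gives $+1$ with probability $p$ and arm B with probability $1-p$. Under $H_B$ the arms are exchanged. The two hypotheses are equally likely.

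We say that the *signal* is $+$ if A gave $+1$ or B gave $-1$, and that it is $-$ otherwise. Whichever arm is played, the signal is $+$ with probability $p$ under $H_A$ and $1-p$ under $H_B$.

**Definition 2.1 (Architecture).** An architecture is a directed graph $G$ on $N\ge3$ states. Each state is an A-state or a B-state, according to the arm played there.

**Definition 2.2 (Policy).** A policy consists of an initial law $p_0$ and transition probabilities $\pi(t|s,\pm)$, which vanish unless $t=s$ or $s\to t$ is an arc. At each step the agent plays the arm of its state and receives a signal. With probability $r\in(0,1)$ it is then reset to $p_0$. Otherwise it moves according to $\pi$.

As in Geiger et al. (2021), the reset represents a discount factor $1-r$. Their RAM with $M$ memory states is the complete graph on the $N=2M$ pairs (memory state, last arm). Keeping the current state is always allowed here, so a window of past plays is not an architecture in our sense.

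Let $a_s$ and $b_s$ be the steady states under $H_A$ and $H_B$. The probability of playing the worse arm is
$$q=\frac{e_A+e_B}{2},\qquad e_A=\sum_{\text{B-states}}a_s,\qquad e_B=\sum_{\text{A-states}}b_s .$$
Its infimum over the policies on $G$ is denoted $q_G^*(r)$. The two steady states have the same support, whose elements we call *visited*. A policy that visits at most $n$ states obeys the Hellman–Cover bound
$$q\ge q_n,\qquad\text{where } q_x=\frac{1}{1+\lambda^{x-1}} . \tag{1}$$
The proof is recalled in Appendix A. We call $G$ *lossless* if $q_G^*(r)\to q_N$ as $r\to0$.

All limits in $r$ are taken with $G$ and $\mu$ fixed. Unless stated otherwise, the constants in $O(\cdot)$ depend only on $N$ and $\mu$.

### 2.2 Nested orders

**Definition 2.3 (Nested order).** Number the states $1,\dots,N$, with a B-state first and an A-state last. This order is *nested* if every interval $\{i,\dots,j\}$ other than the whole set receives an arc from state $i-1$ or from state $j+1$.

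Let $u(s)$ be the smallest $t>s$ such that $s\to t$ is an arc, and let $v(s)$ be the largest such $t<s$. *Cut* $k$, for $1\le k<N$, separates $\{1,\dots,k\}$ from the other states. Cut $l$ *covers* cut $k$, written $l\succ k$, if
$$k\ne l\quad\text{and}\quad v(l+1)\le k<u(l).$$
Thus $l\succ k$ when one of the arcs $l\to u(l)$ and $l+1\to v(l+1)$ also passes over cut $k$.

**Lemma 2.1.** *An order from a B-state to an A-state is nested if and only if $u(s)$ exists for all $s<N$, $v(s)$ exists for all $s>1$, and no two cuts cover each other. In that case $\succ$ has no cycle.*

*Proof.* The condition on the intervals containing $1$ or $N$ says that $u$ and $v$ exist. For cuts $k<l$, the interval $\{k+1,\dots,l\}$ violates the condition exactly when $u(k)>l$ and $v(l+1)\le k$, that is, when $k\succ l\succ k$.

Suppose that a shortest cycle has length at least three. Let $k$ be its largest cut, and let $x\succ k\succ z$ be part of the cycle. A cut and the cuts it covers form an interval. Hence $x\succ z$ if $x<z$, and $k\succ x$ if $z<x$. Either relation gives a shorter cycle. ∎

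**Definition 2.4 (Depth).** In a nested order, the height $h_k$ is the largest number of cuts in a chain $k\succ k'\succ\cdots$. The depth of the order is $\max_k h_k$. The depth $d(G)$ is the smallest depth of a nested order, and is $\infty$ if there is none.

We have $d(G)=1$ exactly when $G$ contains a line $1\leftrightarrow2\leftrightarrow\cdots\leftrightarrow N$ from a B-state to an A-state. The arcs $1\leftrightarrow2$, $3\leftrightarrow4$, $2\to4$, $3\to1$ give a nested order of depth 2.

Every depth $d\in\{1,\dots,N-1\}$ occurs. Define a *ladder* whose only B-state is $1$. It has all the arcs $s\to s+1$, the return arcs $s\to1$ for $2\le s\le d+1$, and the return arcs $s\to s-1$ for $s>d+1$. This order is nested and has depth $d$.

The ladder has no other nested order. State $1$ must be first, and state $N$ must be last because only one arc leaves it. By induction on $s$, the return arc of $s$ points backward, so the arc $s\to s+1$ must point forward.

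## 3 Gain and exploration with a nested order

**Definition 3.1 (Nested policy).** Fix a nested order and numbers $f_1,\dots,f_{N-1}\in(0,1]$. Put $w_1=w_N=1$, and $w_s=\max(f_{s-1},f_s)$ for $1<s<N$.

(i) The agent starts in state $\lceil N/2\rceil$.

(ii) After a signal $+$ in state $s<N$, it moves to $u(s)$ with probability $f_s/w_s$.

(iii) After a signal $-$ in state $s>1$, it moves to $v(s)$ with probability $f_{s-1}/w_s$.

In all other cases it stays where it is.

The parameter $f_k$ sets the flux across cut $k$. On a line with all $f_k=\epsilon$, these are the transitions of the column of confidence policy of Geiger et al. (2021).

Write $[x]=\lambda^x-\lambda^{-x}$. Put $c_s=[s-1]$ for a B-state and $c_s=[N-s]$ for an A-state. For positive $f_k$, define
$$\mathcal E(f)=\sum_{s=2}^{N-1}c_s\max(f_{s-1},f_s)+\sum_{l\succ k}\big[\,|k-l|\,\big]\frac{f_l}{f_k}+\frac{r}{\sqrt{p(1-p)}}\sum_{k=1}^{N-1}\frac{[\min(k,N-k)-\frac12]}{f_k}. \tag{2}$$
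The three sums measure the time spent in interior states, the jumps over cuts, and the resets. Let $K=q_N(1-q_N)/2$.

The first lemma shows that every good policy pays the cost (2). The second shows that the nested policy pays nothing more.

**Lemma 3.1.** *There is $\Delta_0=\Delta_0(N,\mu)>0$ with the following property. Suppose that a policy, on any architecture and at any $r$, has excess error $\Delta=q-q_N\le\Delta_0$. Then it visits all states, and their order by increasing $a_s/b_s$ is nested. Write its upward flux across cut $k$ under $H_A$ as $q_Np\lambda^{k-1}f_k$. Then*
$$\Delta\ge\big(1-O(\sqrt\Delta)\big)K\,\mathcal E(f).$$

*Proof.* See Appendix B.1. ∎

**Lemma 3.2.** *If $\delta=\mathcal E(f)$ is small enough, the nested policy is well defined and has $q-q_N=(1+O(\sqrt\delta))K\delta$.*

*Proof.* See Appendix B.2. ∎

**Theorem 3.3.** *Suppose that $d=d(G)$ is finite. There is $\kappa=\kappa(G,\mu)\in(0,\infty)$ such that, as $r\to0$,*
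$$q_G^*(r)-q_N\;\sim\;K\min_{\text{nested orders}}\;\inf_{f>0}\mathcal E(f)\;\sim\;\kappa\,r^{1/(d+1)} . \tag{3}$$
*Moreover, any family of policies whose excess error is within a constant factor of (3) has $d$ cuts whose fluxes are of exact orders*
$$r^{1/(d+1)},\quad r^{2/(d+1)},\quad\dots,\quad r^{d/(d+1)} .$$

*Proof.* See Appendix B.3. ∎

**Note.** Take a line of $M$ B-states followed by $M$ A-states, and set all $f_k=\epsilon$. For large $M$, the minimizer of (2) tends to $\epsilon=\sqrt{2r/(1-\mu^2)}$. This agrees with Appendix C of Geiger et al. (2021). At the other extreme, the ladder of depth $N-1$ has exponent $1/N$. Only $N$ terms of (2) then contribute, and their product does not depend on $f$, so
$$\kappa=KN\left(\frac{[N-2]\,[1]^{N-2}\,[\frac12]}{\sqrt{p(1-p)}}\right)^{1/N}.$$

## 4 Gain without a nested order

Lemma 3.1 already shows that an architecture without a nested order is not lossless. To find the smallest possible loss, we deform the Markov chain from one hypothesis to the other and bound the response of its steady state.

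**Lemma 4.1.** *If $d(G)=\infty$, then for every policy, every visited B-state $i$ and every visited A-state $j$,*
$$\frac{a_j/b_j}{a_i/b_i}\le\lambda^{2N-3}.$$

*Proof.* See Appendix C.1. ∎

**Theorem 4.2.** *If $d(G)=\infty$, then $q_G^*(r)\ge q_{N-1/2}$ for every $r$. For every $N\ge3$, some architecture with $d(G)=\infty$ approaches this bound as $r\to0$.*

*Proof.* See Appendix C.2. ∎

Thus $G$ is lossless if and only if it has a nested order. In particular, this property does not depend on $\mu$. A proposed order is easy to check, but finding one can be hard.

**Proposition 4.3.** *Deciding whether an architecture is lossless is NP-complete.*

*Proof.* See Appendix C.3. ∎

## 5 Nested memories and linear organization

Let $L(G)$ be the largest number of states on a simple directed path of $G$. Call a policy *linear* if all its visited states lie on one such path. We put no restriction on the arcs that it uses between these states. By (1), a linear policy has $q\ge q_{L(G)}$.

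**Theorem 5.1.**

(i) *A lossless architecture of depth $d$ has $L(G)\ge N^{1/d}$ and $L(G)>\log_2N$.*

(ii) *For all integers $n,d\ge2$, there is an architecture with $N=n^d$, depth at most $d$, and $L(G)\le4^dN^{1/d}$.*

(iii) *For every $d\ge2$, there is an architecture with $N=2^d$, depth at most $d$, and $L(G)\le8\log_2N$.*

*Proof.* See Appendix D. ∎

In the architectures of (iii), every linear policy has $q\ge\frac12N^{-8\log_2\lambda}$, whereas the nested policy approaches $q_N<\lambda^{1-N}$. Parts (i) and (ii) describe what short paths cost in time. For fixed $d$, an excess error $O(r^{1/(d+1)})$ requires a path with $N^{1/d}$ states, and this length is sharp up to a factor depending only on $d$.

## 6 Conclusion

| Architecture | Depth | Optimal error as $r\to0$ |
|---|---|---|
| Contains a spanning line from a B-state to an A-state | $1$ | $q_N+(\kappa+o(1))\sqrt r$ |
| Has a nested order but no such line | $2\le d\le N-1$ | $q_N+(\kappa+o(1))\,r^{1/(d+1)}$ |
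| Has no nested order | $\infty$ | at least $q_{N-1/2}$ |

Table 1: The three kinds of architecture on $N\ge3$ states.

Table 1 collects the results. Many architectures share the limiting accuracy of the line. What distinguishes the line is the speed at which it approaches this limit. The exponent of the excess error measures the depth of a lossless architecture, so an experiment that varies the horizon could in principle reveal this depth without access to the memory states.

We have not determined the optimal error of each architecture in the last row, where we know only the sharp universal lower bound. Our results also concern optimal policies rather than training. It would be interesting to know whether gradient ascent finds the separated time scales that Theorem 3.3 requires.

# Appendices

## A The Hellman–Cover bound with its remainders

We follow the argument of Hellman & Cover (1970), keeping the terms that it discards.

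Discard the unvisited states, and number the others by increasing $\Lambda_s=a_s/b_s$. A *move* $e=(s,\sigma,t)$ is a transition of positive probability from $s$ to $t\ne s$. It is caused either by a signal $\sigma=\pm1$ or by a reset, in which case $\sigma=0$. Its steady fluxes under the two hypotheses satisfy
$$F_e^A=\Lambda_s\lambda^\sigma F_e^B .$$

Let $J_k^A$ and $J_k^B$ be the total upward fluxes across cut $k$. By stationarity they equal the downward fluxes. They are positive because the chain is irreducible on the visited states. Summing over the moves that cross cut $k$ upward and downward respectively, set
$$\eta_k^\uparrow=\sum_{e\uparrow}\frac{F_e^B}{J_k^B}\Big(1-\frac{\Lambda_s\lambda^\sigma}{\Lambda_k\lambda}\Big),\qquad
\eta_k^\downarrow=\sum_{e\downarrow}\frac{F_e^A}{J_k^A}\Big(1-\frac{\Lambda_{k+1}\lambda^{-1}}{\Lambda_s\lambda^\sigma}\Big). \tag{4}$$
Every term is nonnegative. The definitions give
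$$J_k^A=\lambda\Lambda_k(1-\eta_k^\uparrow)J_k^B,\qquad \Lambda_{k+1}J_k^B=\lambda(1-\eta_k^\downarrow)J_k^A, \tag{5}$$
and therefore
$$\frac{\Lambda_{k+1}}{\Lambda_k}=\lambda^2(1-\eta_k^\uparrow)(1-\eta_k^\downarrow)\le\lambda^2 . \tag{6}$$

Next let $D=(e_A-e_B)/2$. In the following sums, $i$ runs over B-states and $j$ over A-states. We have $\sum a_ib_j=q^2-D^2$ and $\sum a_jb_i=(1-q)^2-D^2$. Hence, for every $R\ge1$,
$$R^2q^2-(1-q)^2=(R^2-1)D^2+\sum_{i,j}a_ib_j\Big(R^2-\frac{\Lambda_j}{\Lambda_i}\Big). \tag{7}$$
In particular,
$$\text{if }\ \Lambda_j/\Lambda_i\le R^2\ \text{ for all such }i,j,\ \text{ then }\ q\ge\frac1{1+R}. \tag{8}$$
Equations (6) and (8) prove (1).

## B Exact asymptotics for nested orders

### B.1 Proof of Lemma 3.1

Put $R=\lambda^{N-1}$. We write $X\approx Y$ for $X=(1+O(\sqrt\Delta))Y$.

**The steady states.** For small $\Delta$ we have $q<1/2$. By (8), some B-state $i$ and A-state $j$ then satisfy
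$$\Lambda_j/\Lambda_i\ge\big((1-q)/q\big)^2=R^2(1-O(\Delta)).$$
This exceeds $\lambda^{2N-4}$ when $\Delta$ is small. By (6), all $N$ states are visited, $i=1$, $j=N$, and every $\eta_k^\uparrow$ and $\eta_k^\downarrow$ is $O(\Delta)$.

The left side of (7) equals $2R\Delta+(R^2-1)\Delta^2$, and every term on its right side is nonnegative. Thus $D=O(\sqrt\Delta)$ and $e_A\approx e_B\approx q_N$.

For $(i,j)\ne(1,N)$, the bracket in (7) is at least $R^2(1-\lambda^{-2})$. Summing over $j$ shows that $a_i=O(\Delta)$ for each interior B-state. In the same way, $b_j=O(\Delta)$ for each interior A-state. Since $\Lambda_1\le1\le\Lambda_N$, all the $\Lambda_s$ lie in $[R^{-2},R^2]$. So both $a_s$ and $b_s$ are $O(\Delta)$ at every interior state.

It follows that $a_1\approx b_N\approx q_N$ and $a_N\approx b_1\approx Rq_N$. Define $w_s$ by $a_s=q_N\lambda^{s-1}w_s$, and recall that $J_k^A=q_Np\lambda^{k-1}f_k$. Equations (5) and (6) give
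$$\Lambda_s\approx\lambda^{2s-N-1},\qquad b_s\approx q_N\lambda^{N-s}w_s,\qquad J_k^B\approx q_Np\lambda^{N-k-1}f_k .$$

Now evaluate the sum in (7). The pair $(1,N)$ contributes $\approx q_N^2R^2\sum_k(\eta_k^\uparrow+\eta_k^\downarrow)$. An interior state $s$, paired with the end state of the other arm, contributes $\approx q_N^2R^2c_sw_s$. Pairs of interior states contribute $O(\Delta^2)$. Since $q_N^2R/2=K$,
$$\Delta\approx K\Big(\sum_{s=2}^{N-1}c_sw_s+\sum_{k=1}^{N-1}(\eta_k^\uparrow+\eta_k^\downarrow)\Big)+\frac{R^2-1}{2R}D^2 . \tag{9}$$
It remains to find the three sums of (2) inside (9).

**Time spent in interior states.** Call $(k,+1,t)$ with $t>k$ a *main upward move* of cut $k$. Call $(k+1,-1,t)$ with $t\le k$ a *main downward move*. For every other move across the cut, the bracket in (4) is at least $1-\lambda^{-1}-O(\Delta)$. Since the sums (4) are $O(\Delta)$, the main moves carry a fraction $1-O(\Delta)$ of the flux in each direction. By (5), this holds under both hypotheses.

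Main moves follow arcs of $G$, so $u(k)$ and $v(k+1)$ exist. Under $H_A$, the main upward flux is at most $pa_k$, and the main downward flux is at most $(1-p)a_{k+1}$. Hence
$$w_s\ge(1-O(\Delta))\max(f_{s-1},f_s)\qquad(1<s<N). \tag{10}$$

**Jumps over cuts.** If $l<k<u(l)$, all the main upward moves of cut $l$ cross cut $k$. Their contribution to $\eta_k^\uparrow$ is
$$\approx\frac{J_l^B}{J_k^B}\big(1-\lambda^{2(l-k)}\big)\approx[k-l]\,\frac{f_l}{f_k}. \tag{11}$$
If $v(l+1)\le k<l$, all the main downward moves of cut $l$ cross cut $k$. Their contribution to $\eta_k^\downarrow$ is
$$\approx\frac{J_l^A}{J_k^A}\big(1-\lambda^{2(k-l)}\big)\approx[l-k]\,\frac{f_l}{f_k}. \tag{12}$$
In particular, $l\succ k$ implies $f_l/f_k=O(\Delta)$. For small $\Delta$, no two cuts can therefore cover each other. By Lemma 2.1 the order is nested.

**Resets.** Let $P_k=\sum_{t>k}p_0(t)$. The resets from state $1$ contribute to $\eta_k^\uparrow$, and those from state $N$ contribute to $\eta_k^\downarrow$. Together they give
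$$\frac{rb_1P_k}{J_k^B}\Big(1-\frac{\Lambda_1}{\lambda\Lambda_k}\Big)+\frac{ra_N(1-P_k)}{J_k^A}\Big(1-\frac{\Lambda_{k+1}}{\lambda\Lambda_N}\Big)
\approx\frac{r\big(P_k[k-\frac12]+(1-P_k)[N-k-\frac12]\big)}{\sqrt{p(1-p)}\,f_k}. \tag{13}$$
The numerator is at least $r[\min(k,N-k)-\frac12]$. Equality holds for all $k$ when the agent starts in $\lceil N/2\rceil$.

For each cut, (11), (12) and (13) count disjoint sets of moves. Inserting them and (10) into (9) proves the lemma. ∎

### B.2 Proof of Lemma 3.2

Since $N\ge3$, each cut is adjacent to an interior state. Thus $\mathcal E(f)=\delta$ implies
$$f_k=O(\delta),\qquad r/f_k=O(\delta),\qquad f_l/f_k=O(\delta)\quad\text{for }l\succ k .$$
In particular $f_k\le1$ for small $\delta$, so the policy is well defined.

Let $x_s=a_s/w_s$, with $w_s$ as in Definition 3.1, and let $X=\max_sx_s\ge1/N$. The main fluxes across cut $k$ are $(1-r)px_kf_k$ and $(1-r)(1-p)x_{k+1}f_k$. Any other move across this cut is a reset or a main move of a cut $l\succ k$. Dividing the balance equation by $(1-r)f_k$ gives
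$$px_k-(1-p)x_{k+1}=O(\delta X).$$
Hence $x_s=\lambda^{s-1}x_1+O(\delta X)$, and $X=O(x_1)$ for small $\delta$. We normalize, and argue in the same way under $H_B$, to obtain
$$a_s=(1+O(\delta))\,q_N\lambda^{s-1}w_s,\qquad b_s=(1+O(\delta))\,q_N\lambda^{N-s}w_s .$$

Therefore $\Delta$ and $D$ are $O(\delta)$, and the order by $\Lambda_s$ is the given order. The numbers $w_s$ and $f_k$ of Appendix B.1 agree with those of Definition 3.1 up to factors $1+O(\delta)$. In particular, (10) holds with equality to this precision.

We can now evaluate (9). The term in $D^2$ is $O(\delta^2)$. The main moves of cut $k$ contribute zero to (4). The only other moves omitted from (11)–(13) are the resets from interior states, which contribute $O(r\delta/f_k)=O(\delta^2)$. Thus $\Delta=(1+O(\sqrt\delta))K\delta$. ∎

### B.3 Proof of Theorem 3.3

Fix a nested order of depth $m$. Put $\delta=r^{1/(m+1)}$ and change variables by $f_k=y_k\delta^{h_k}$. We have $1\le h_k\le m$, and $h_l\ge h_k+1$ when $l\succ k$. Every power of $\delta$ in $\mathcal E(f)/\delta$ is therefore nonnegative. So $\inf_f\mathcal E(f)/\delta$ is nondecreasing in $\delta$, and it has a finite limit as $\delta\to0$.

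To see that the limit is positive, take a chain $k_1\succ\cdots\succ k_m$. Up to a constant factor, $\mathcal E(f)$ is at least each of the $m+1$ numbers
$$\frac{r}{f_{k_1}},\quad\frac{f_{k_1}}{f_{k_2}},\quad\dots,\quad\frac{f_{k_{m-1}}}{f_{k_m}},\quad f_{k_m}. \tag{14}$$
Their product is $r$, so one of them is at least $\delta$.

There are finitely many orders, and for small $r$ the minimum comes from one of depth $d(G)$. This proves the second equivalence in (3). Lemma 3.2 gives the upper bound in the first. In particular $q_G^*(r)-q_N\to0$, so Lemma 3.1 applies to nearly optimal policies and gives the lower bound.

Finally, suppose that a policy has excess error at most a fixed multiple of $\delta=r^{1/(d+1)}$. By Lemma 3.1, its order is nested and $\mathcal E(f)/\delta$ is bounded. This order has a chain of $d$ cuts. The corresponding $d+1$ numbers (14) are each at most a constant times $\delta$, and their product is $\delta^{d+1}$. Each is therefore of exact order $\delta$, which gives the stated fluxes. ∎

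## C Architectures without a nested order

### C.1 Proof of Lemma 4.1

If some state is unvisited, (6) gives the stronger bound $\lambda^{2N-4}$. Assume that all states are visited.

**Response of the steady state.** For $\tau\in[0,1]$, consider the continuous-time chain in which a move $e=(s,\sigma,t)$ has rate
$$\omega_e=\lambda^{\sigma\tau}F_e^B/b_s .$$
It is irreducible. Its steady state $\rho$ equals $b$ at $\tau=0$ and $a$ at $\tau=1$. It suffices to prove that
$$\frac{\mathrm d}{\mathrm d\tau}\ln\frac{\rho_j}{\rho_i}\le(2N-3)\ln\lambda .$$

Fix $\tau$, and let $\phi_s$ be the probability of reaching $j$ before $i$ from $s$. Renumber the states so that $i=1$, $j=N$ and $0=\phi_1\le\cdots\le\phi_N=1$. The generator $Q$ satisfies $(Q\phi)_s=0$ at interior states. Since $\rho Q=0$,
$$C:=\rho_1(Q\phi)_1=-\rho_N(Q\phi)_N>0 .$$
Put $F_e=\rho_s\omega_e/C$. We use the standard perturbation identity $\rho'Q+\rho Q'=0$ (Schweitzer, 1968). Applied to the fixed vector $\phi$, it gives
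$$\frac{\mathrm d}{\mathrm d\tau}\ln\frac{\rho_N}{\rho_1}=\ln\lambda\sum_e\sigma F_e(\phi_t-\phi_s). \tag{15}$$

**A sum rule.** Summing over the moves that leave $s$, define
$$U_s(x)=\sum F_e(\phi_t-x)_+,\qquad V_s(x)=\sum F_e(x-\phi_t)_+ .$$
Then $U_1(0)=V_N(1)=1$, and $U_s(\phi_s)=V_s(\phi_s)$ at interior states.

For an interior state $k$, apply $\rho Q=0$ to the function $(\phi-\phi_k)_+$ and divide by $C$. A state $s\le k$ contributes $U_s(\phi_k)$. A state $s>k$ contributes $V_s(\phi_k)+\rho_s(Q\phi)_s/C$. Hence
$$\sum_{s\le k}U_s(\phi_k)+\sum_{s>k}V_s(\phi_k)=1 . \tag{16}$$

Let $\xi_s$ and $\zeta_s$ be the parts of $U_s(\phi_s)$ and $V_s(\phi_s)$ that come from moves other than resets. The sum in (15) is at most
$$S=\sum_{s<N}\xi_s+\sum_{s>1}\zeta_s .$$
By (16) and the values at the two ends, each of these $2N-2$ terms is at most $1$. We show that $S\le2N-3$.

**The missing unit.** The order is not nested, so some proper interval receives no arc from an adjacent state. If this interval is $\{1,\dots,k\}$, then $\zeta_{k+1}=0$. If it is $\{k,\dots,N\}$, then $\xi_{k-1}=0$. Both cases give $S\le2N-3$.

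Otherwise the interval has two adjacent states $x<y$. Choose a state $k$ between them, and write $\phi_k=\theta\phi_x+(1-\theta)\phi_y$ with $\theta\in[0,1]$. Every arc $x\to t$ that increases $\phi$ has $t\ge y$, so $\phi_t-\phi_k\ge\theta(\phi_t-\phi_x)$. Thus $U_x(\phi_k)\ge\theta\xi_x$. In the same way, $V_y(\phi_k)\ge(1-\theta)\zeta_y$. Equation (16) gives
$$\xi_k+\theta\xi_x+(1-\theta)\zeta_y\le1 .$$
Adding $(1-\theta)\xi_x+\theta\zeta_y\le1$, we obtain $\xi_k+\xi_x+\zeta_y\le2$. Again $S\le2N-3$. ∎

### C.2 Proof of Theorem 4.2

The lower bound follows from Lemma 4.1 and (8) with $R=\lambda^{N-3/2}$.

For sharpness, take $1\leftrightarrow2\leftrightarrow\cdots\leftrightarrow N-1\to N$, where $1$ is a B-state and $N$ is an A-state. No arc leaves $N$, so there is no nested order.

Start in state $N-1$. In the states $s<N$, step up after $+$ and down after $-$ whenever the arc exists, with two exceptions. The step $1\to2$ is taken only with probability $\sqrt r$. The step $N-1\to N$ is taken only with probability $\sqrt{r/(p(1-p))}$.

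Put $x_1=a_1$, $x_N=a_N$, and $x_s=a_s/\sqrt r$ at interior states. Let $X=\max_sx_s$. As in Appendix B.2, the cuts $k\le N-2$ give $x_{k+1}=\lambda x_k+O(\sqrt r\,X)$. The last cut gives exactly $x_N=(1-r)\sqrt\lambda\,x_{N-1}$. Thus the interior mass tends to zero, and $a_N/a_1\to\lambda^{N-3/2}$. The same argument gives $b_1/b_N\to\lambda^{N-3/2}$. Hence $q\to q_{N-1/2}$. ∎

### C.3 Proof of Proposition 4.3

A nested order can be checked in polynomial time. For hardness, we use the NP-complete problem of deciding whether a loopless directed graph $H$ has a Hamiltonian path from a given vertex $s$ (Garey & Johnson, 1979). We may assume that $H$ has no cycle of length two, by splitting each vertex into an entrance and an exit joined by one arc.

Make all the vertices of $H$ into A-states. Add a B-state $o$, the arc $o\to s$, and an arc from every vertex of $H$ to $o$. A Hamiltonian path from $s$, preceded by $o$, is a nested order.

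Conversely, $o$ is first in any nested order. Suppose that $u(k)>k+1$ for some $k$, and take the largest such $k$. The interval $\{k+1\}$ must then receive an arc from $k+2$. By maximality, $k+1\to k+2$ is also an arc. This gives a cycle of length two in $H$, which is impossible. So $u(k)=k+1$ for all $k$, and the order follows a Hamiltonian path from $s$. ∎

## D Paths in lossless architectures

### D.1 Proof of Theorem 5.1(i)

Take a nested order of depth $d$, and keep only the arcs $s\to u(s)$ and $s\to v(s)$. Split the order at all cuts of height greater than $h$, and call the resulting intervals $h$-blocks. The $0$-blocks are single states, and there is one $d$-block.

Inside an $h$-block, two consecutive $(h-1)$-blocks are separated by a cut of height $h$. This cut covers only cuts of smaller height. Its two arcs therefore join these two blocks, one in each direction.

By induction, every block is strongly connected. An $h$-block then has a simple directed path that meets all its $(h-1)$-blocks in order, so there are at most $L(G)$ of them. This gives $N\le L(G)^d$.

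The retained graph is strongly connected and has out-degree at most two. Every state is within $L(G)-1$ steps of state $1$, so $N\le2^{L(G)}-1$. ∎

### D.2 Proof of Theorem 5.1(ii)

Let $C_0$ be a single state. To form $C_h$, place $n$ copies of $C_{h-1}$ in a row. Add an arc from the last state of each copy to the last state of the next copy. Add an arc from the first state of each copy to the first state of the previous copy. For $n=2$, this recursion is the counterpart of the doubling construction of Owen & Horowitz (2023).

In $C_d$, make the first state a B-state and the last an A-state. The other labels are arbitrary. Every state but the last has exactly one upward arc, and every state but the first has exactly one downward arc. A cut between two copies covers only cuts inside them. A cut inside a copy covers only cuts of that copy. By Lemma 2.1 and induction, the order is nested and has depth at most $d$.

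We have $L(C_1)=n$. For $h\ge2$, the last states of the copies form an upward rail, and their first states form a downward rail. A path changes rail by going from one rail state of a copy to the other.

A simple path changes rail at most twice. By symmetry, suppose that it first changes from the upward rail to the downward rail, in copy $i$. Its second change is in a copy $j<i$. The upward rail is now blocked at $i$, so a third change would be in a copy between $j$ and $i$. But the path has already used the downward rail at each of these copies.

The states of the path that are off the rails therefore lie in at most four pieces: an initial piece, a final piece, and two changes of rail. Each piece lies in one copy. Hence $L(C_h)\le2n+4L(C_{h-1})$, which gives $L(C_d)\le4^dn$. ∎

### D.3 Proof of Theorem 5.1(iii)

We define a graph $T_h(x,y)$ whose states form a row with ends $x$ and $y$. Let $T_1(x,y)$ be $x\leftrightarrow y$. For $h\ge2$, take copies $T_{h-1}(y,z)$ and $T_{h-1}(z,z')$ that share only the state $z$. Add a state $x$ and the arcs $x\to y$ and $z'\to x$. Arrange the states as
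$$x,\ z',\ \dots,\ z,\ \dots,\ y,$$
so that both copies appear reversed.

By induction there are $2^h$ states, and the only arc leaving $x$ is $x\to y$. Each state has exactly one arc in each direction in which the row continues. A cut inside a copy covers only cuts of that copy, and there is just one new cut. Label the first state of $T_d$ by B, the last by A, and the others arbitrarily. By Lemma 2.1, the order is nested and has depth at most $d$.

Call each copy $T_h(x,y)$ with $h\ge2$ in the recursion a *cell* of level $h$. Its *inner* states are those other than $x$ and $y$, and its *own* states are $z$ and $z'$. Apart from the two ends of $T_d$, every state is an own state of exactly one cell. Cells of the same level have disjoint sets of inner states.

Suppose that a simple path meets the inner states of a cell, but neither starts nor ends there. It must enter by $y\to z$, which is the only arc into these states. It cannot continue inside $T_{h-1}(y,z)$, since it would have to return to $y$ or $z$. So it takes $z\to z'$, and for the same reason it then takes $z'\to x$. The only inner states that it meets are therefore $z$ and $z'$.

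Consequently, if a path meets an own state of a cell of level $h<d$, one of its endpoints is an inner state of the parent cell. There are at most two such parents at each level. The path thus meets the own states of at most four cells at each level, and
$$L(T_d)\le2+8(d-1)\le8\log_2N .\qquad∎$$
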